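# Proper Polynomial Time Learnability of Mode Selective Linear Languages

Claude

*Autonomous unpublished manuscript*

We show that mode selective linear languages are exactly learnable in polynomial time from membership and equivalence queries, with every hypothesis a mode selective linear grammar. For a target grammar with $p$ rules, the learner asks $O(p^6)$ equivalence queries and its hypotheses have $O(p^5)$ nonterminals, however long the counterexamples are. Hence the class is properly PAC learnable with membership queries under every distribution. This removes both kinds of additional information required by Tajima, Kotani and Terada, namely representative samples and the probability of the rarest rule. The result extends to c-deterministic linear grammars and to deterministic two-tape automata, for which the earlier algorithms use nondeterministic hypotheses. We also show that hypotheses within a constant factor of the minimum size cannot be guaranteed unless RP = NP.

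## 1. Introduction

In this paper, we give a polynomial time algorithm which learns *mode selective linear languages* (MSLLs) without additional information, and whose hypotheses are all *mode selective linear grammars* (MSLGs). A learner whose hypotheses stay in the target class in this way is called *proper*.

MSLLs were introduced by Tajima, Kotani and Terada [9], and they include the regular and the even linear languages. Apart from the empty word, they form the class 2detLIN accepted by deterministic linear automata [4]. The main results of [9] (Theorems 15 and 16) construct a PAC hypothesis from random examples and membership queries in two settings. In the first, the learner receives representative samples, that is, words whose derivations exercise the rules of a target grammar. In the second, it receives the size of a target grammar and the probability $d$ that the rarest rule is used by a random example. It then draws a number of examples proportional to $1/d$, although $d$ can be arbitrarily small or zero.

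Other algorithms either restrict the target or enlarge the class of hypotheses. De la Higuera and Oncina [2] identify a class of deterministic linear grammars which has a canonical form. Shirakawa and Yokomori [7] learn c-deterministic grammars from membership queries and *extended* equivalence queries, whose hypotheses may be general context-free grammars. Every MSLG is c-deterministic up to the treatment of the empty word, so improper learnability of MSLLs should be credited to them. Similarly, Yokomori [10] learns deterministic two-tape automata, but outputs nondeterministic ones. To our knowledge, no proper polynomial time algorithm in the standard query model was known for MSLGs or for deterministic two-tape automata.

Let $n$ be the number of states of a smallest deterministic linear automaton for the target. A target MSLG with $p$ rules gives $n\le 2p+2$. Our main results are the following.

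1. MSLLs are properly and exactly learnable in deterministic polynomial time from membership and equivalence queries. There are $O(n^6)$ equivalence queries, and each hypothesis has $O(n^5)$ nonterminals (Theorem 10).
2. MSLLs are properly PAC learnable in polynomial time from membership queries and $O(n^6\varepsilon^{-1}\log(2n/\delta))$ random examples, under every distribution. The learner is given only the alphabet, $\varepsilon$ and $\delta$ (Theorem 13).

The difficulty is that queries do not reveal from which end of a word the target reads, and wrong choices can create infinitely many states. Our learner explores both ends. If either exploration stays small, that end can be used, whether or not the target uses it. If both become large, they contain a new state of the target.

In addition, we show that every c-deterministic linear grammar has an equivalent MSLG of polynomial size (Theorem 2), and we learn deterministic two-tape automata properly (Theorem 12). Finally, we show that some growth in the size of the hypothesis is unavoidable (Theorem 15). Dieck and Verwer [3] proved that exact minimization of such automata is NP-hard, and our reduction excludes every constant factor.

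From earlier work we take observation tables and the simulation of equivalence queries by examples, both due to Angluin [1], and the analysis of counterexamples due to Rivest and Schapire [5].

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. A *linear grammar* $G=(N,\Sigma,P,S)$ has rules of the forms $A\to aBb$, $A\to aB$, $A\to Bb$ and $A\to a$, where $A,B\in N$ and $a,b\in\Sigma$. We write $L_G(A)$ for the language generated from $A$, and $L(G)=L_G(S)$. These languages do not contain $\lambda$.

A *context* is a pair $c=(u,v)$ of words. We put $|c|=|u|+|v|$ and $c[w]=uwv$. Contexts are multiplied by
$$(u,v)(u',v')=(uu',v'v),$$
so that $(cd)[w]=c[d[w]]$. The identity is $1=(\lambda,\lambda)$. We write $b\le c$ if $c=bd$ for some $d$. The contexts $(a,\lambda)$ and $(\lambda,a)$ with $a\in\Sigma$ are the *left moves* and the *right moves*, respectively.

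The *residual* of a language $L$ by $c$ is
$$L/c=\{w\in\Sigma^*\mid c[w]\in L\}.$$
It satisfies $(L/c)/d=L/cd$.

We denote the target language by $L_t$. A *membership query* tells whether a given word is in $L_t$. An *equivalence query* on a grammar $G$ is answered by "yes" if $L(G)=L_t$, and otherwise by an arbitrary *counterexample* from the symmetric difference $L(G)\,\Delta\,L_t$.

In the PAC setting, the learner has membership queries and independent labelled examples from an unknown distribution $D$ on $\Sigma^*$. Given $0<\varepsilon,\delta<1$, it must output $G$ such that
$$\Pr\bigl[D(L(G)\,\Delta\,L_t)\le\varepsilon\bigr]\ge1-\delta. \tag{1}$$

## 3. Mode Selective Linear Languages

We describe MSLLs by automata and residuals, and then prove the two lemmas on which the learner is based.

### 3.1 Definitions and Properties

The definition in [9] can be stated as follows. A linear grammar is an MSLG if, for all $A\in N$ and $a,b\in\Sigma$, at most one rule of $A$ has its right-hand side in $aN\cup Nb\cup aNb$. An MSLL is a language generated by an MSLG.

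A *deterministic linear automaton* (DLA) $M$ has a finite set of states, an initial state $q_0$ and a set of final states. Each state $q$ has a *side*, left or right, and a successor $\tau(q,g)$ for every move $g$ of that side. In state $q$, the automaton removes one letter from that side of the remaining input and enters the corresponding successor. It accepts if it is in a final state when the input is exhausted. We write $L_M(q)$ for the language accepted from $q$, and $L(M)=L_M(q_0)$.

A context $c$ is *aligned* with $M$ if it is a product $g_1\cdots g_k$ of moves for which all $q_i=\tau(q_{i-1},g_i)$ are defined. These moves are the first $k$ steps of $M$ on every word $c[w]$. Thus $q(c)=q_k$ is well defined, and
$$L(M)/c=L_M(q(c))\qquad\text{for every aligned }c. \tag{2}$$

A family $\mathcal F$ of languages is *closed* if each $K\in\mathcal F$ has a side such that $K/g\in\mathcal F$ for all moves $g$ of that side. A finite closed family is the state set of a DLA for any of its members. The transitions are $K\mapsto K/g$, and $K$ is final iff $\lambda\in K$.

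**Lemma 1** The following conversions are possible in polynomial time.

(a) An MSLG with $p$ rules has an equivalent DLA with at most $2p+2$ states.

(b) A DLA with $s$ states which rejects $\lambda$ has an equivalent MSLG with $s$ nonterminals and at most $2s|\Sigma|$ rules.

**Proof:** (a) Give a nonterminal $A$ the right side if it has a rule $A\to Bb$, and the left side otherwise. A right nonterminal has no rule $A\to aB$. We list the following languages:

- $\emptyset$ and $L_G(S)$;
- $L_G(B)$ for each rule $A\to aBb$;
- $L_G(A)/g$ for each rule of $A$, where $g$ removes the outermost letter of that rule on the side of $A$.

There are at most $2p+2$ entries. For every $B$ and $E\subseteq\{\lambda\}$, the residuals of $E\cup L_G(B)$ by the moves of the side of $B$ are listed.

Let $A$ be a left nonterminal. By the definition of an MSLG, $L_G(A)/(a,\lambda)$ has one of the forms
$$E\cup L_G(B),\qquad E\cup\bigcup_b L_G(B_b)\,b,$$
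where $E\subseteq\{\lambda\}$ and the union ranges over the rules $A\to aB_bb$. The first form has just been treated. For the second, every right move gives $\emptyset$ or a listed $L_G(B_b)$. Right nonterminals are symmetric, so the list is closed. Successors and final states are read off the rules, without deciding which entries are equal.

(b) If a state $q$ reads $a$ and enters $q'$, take the rule $q\to aq'$ or $q\to q'a$ according to the side of $q$. Add $q\to a$ if $q'$ is final. This is an MSLG, and $q$ generates $L_M(q)\setminus\{\lambda\}$ by induction on the length of words. □

Following [7], but ignoring the empty word, we call a linear grammar *c-deterministic* if $S\Rightarrow^*uAv$ implies
$$L_G(A)=(L(G)/(u,v))\setminus\{\lambda\}.$$
Every MSLG has this property, by induction on the derivation. A c-deterministic grammar may be ambiguous and may mix both sides at one nonterminal. The next theorem shows that this freedom saves only a polynomial amount.

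**Theorem 2** A c-deterministic linear grammar with $p\ge 1$ rules has an equivalent DLA with $O(|\Sigma|p^6)$ states. In particular, these grammars generate exactly the MSLLs.

**Proof:** Let $L=L(G)$, which we may assume nonempty. Read a rule $A\to aBb$ as a left move followed by a right move, and every other rule as one move. A derivation of $w$ then gives a *chain* $1=b_0\le\cdots\le b_{|w|}$, in which each step is a move and $b_{|w|}[\lambda]=w$.

By c-determinism, $L/b_i$ for $i\ge1$ is determined by the current rule and the number of its moves already made. Hence the family $\mathcal Q$ of residuals on all chains has $k\le2p+1$ members. Each is reached from $L$ by moves inside $\mathcal Q$, and thus by fewer than $k$ moves.

Fix $K\in\mathcal Q$ and write $K=L/(u,v)$ with $|uv|<k$. Let
$$\mathcal A=\{K'/(z,\lambda)\mid K'\in\mathcal Q,\ z\text{ is a suffix of }u\}.$$
Then $\mathcal Q\subseteq\mathcal A$ and $|\mathcal A|\le k^2$. Apply right moves to $K$ in breadth-first order, continuing only from members of $\mathcal A$. Let $\mathcal A_K$ consist of the members of $\mathcal A$ reached, including $K$. Let $\mathcal E_K$ consist of the nonempty languages reached outside $\mathcal A$. We have $|\mathcal E_K|\le|\Sigma|k^2$.

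Each $E\in\mathcal E_K$ equals $L/(u,v_E)$ with $|v_E|<k^2+k$. Since $E\notin\mathcal A$, no prefix $u'$ of $u$ satisfies $L/(u',v_E)\in\mathcal Q$. Let $\mathcal B_E$ consist of the nonempty languages $L/(ux,v_E)$, $x\in\Sigma^*$, such that no prefix $u'$ of $ux$ satisfies $L/(u',v_E)\in\mathcal Q$. Thus $E\in\mathcal B_E$.

For such an $x$, choose a word $uxwv_E\in L$ and a chain for it. Let $b=(u',v')$ be the last member of the chain with $b\le(ux,v_E)$. Then $u'=ux$ or $v'=v_E$. The latter is impossible because $L/b\in\mathcal Q$. Hence
$$L/(ux,v_E)=(L/b)/(\lambda,z)$$
for a prefix $z$ of $v_E$. It follows that $|\mathcal B_E|\le k(k^2+k)$.

Right moves lead from $\mathcal A_K$ into $\mathcal A_K\cup\mathcal E_K\cup\{\emptyset\}$. Left moves lead from $\mathcal B_E$ into $\mathcal B_E\cup\mathcal Q\cup\{\emptyset\}$. Therefore the union of $\{\emptyset\}$, all $\mathcal A_K$ and all $\mathcal B_E$ is closed. It contains $L$ and has $O(|\Sigma|k^6)$ members. Lemma 1(b) gives the last assertion. □

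### 3.2 Finding Aligned Contexts

Fix a DLA $M$ for $L_t$ with the minimum number $n$ of states. Unless stated otherwise, "aligned" refers to $M$. The learner does not know which contexts are aligned.

**Definition 3** A *left tree* is a finite set $X$ of nonempty products of left moves such that $x\in X$ and $1\ne x'\le x$ imply $x'\in X$. A *right tree* is defined symmetrically. □

**Lemma 4** Let $c$ be a context, $X$ a left tree and $Y$ a right tree. Suppose that each of the families
$$\{L_t/cx\mid x\in X\},\qquad\{L_t/cy\mid y\in Y\}$$
has more than $n|c|$ members. Then $cz$ is aligned for some $z\in X\cup Y$.

**Proof:** We use the following observation twice. Let $b$ be maximal among the aligned contexts $\le d$. If $q(b)$ is a left state, then $b$ and $d$ have the same first component, since otherwise $b$ could be extended by a left move. If $q(b)$ is a right state, they have the same second component.

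Write $c=(u,v)$, and choose a maximal aligned $b\le c$. By symmetry, suppose that $q(b)$ is a left state, so that $b=(u,v')$. Assume that no $cx$ with $x\in X$ is aligned.

Take $x=(w,\lambda)\in X$, and let $g$ be its first move. Then $bg$ is aligned and $bg\le cx$. Extend $bg$ to a maximal aligned $b_x\le cx$. We have $b_x=(uw',v'')$, where $w'$ is a nonempty prefix of $w$.

Since $(w',\lambda)\in X$, our assumption gives $v''\ne v$. By the observation, $q(b_x)$ is a left state and $w'=w$. Write $v=v_0v''$. Then (2) gives
$$L_t/cx=L_M(q(b_x))/(\lambda,v_0).$$
There are $n$ choices for the state and $|v|$ choices for the nonempty prefix $v_0$ of $v$. So the first family has at most $n|c|$ members, a contradiction. □

**Example 5** One large tree does not suffice. Consider a DLA for $\{a^ib^i\mid i\ge1\}$ which alternates between the two sides, starting on the left. The contexts $(aa,\lambda)(a^j,\lambda)$ have infinitely many residuals, and none of them is aligned with this DLA. On the other side, the single move $(\lambda,b)$ leads from $(aa,\lambda)$ to an aligned context. □

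The threshold in Lemma 4 depends on $|c|$. Repeated use of the lemma could therefore produce exponentially long contexts. The next lemma prevents this.

**Lemma 6** There is a procedure $\mathrm{SHORTEN}(c,V,m)$, for a context $c$, a finite $V\subseteq\Sigma^*$ and an integer $m\ge1$, with the following properties.

(a) It either fails or returns $c'$ with $|c'|<m$ and $(L_t/c')\cap V=(L_t/c)\cap V$.

(b) It does not fail if $c=1$, or if $m\ge n$ and $c$ is aligned.

(c) It uses only membership queries, and its time is polynomial in $m$, $|c|$, $|\Sigma|$ and the total size of $V$.

**Proof:** Let $B=\{b\mid b\le c\}$, so that $|B|\le(|c|+1)^2$. Say that a context $e$ *completes* $b$ if
$$(L_t/be)\cap V=(L_t/c)\cap V.$$
This can be tested by membership queries, and it depends on $b$ only through $L_t/b$.

Put $E_0=\{1\}$. For $j=0,\dots,m-2$, construct $E_{j+1}$ from $E_j$ as follows. For each $b\in B$, test all contexts $ge$ with $g$ a move and $e\in E_j$. If any of them completes $b$, add one such context. Finally, return a member of $E_{m-1}$ which completes $1$, and fail if there is none.

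Members of $E_j$ have length at most $j$, and $|E_j|\le1+j|B|$. This proves (a) and (c). If $c=1$, then $1\in E_0$ completes $1$.

Now let $m\ge n$ and let $c$ be aligned, with moves $g_1,\dots,g_k$. Put $b_i=g_1\cdots g_i\in B$. Consider the directed graph on the states $q(b_i)$ whose edges are $q(b_{i-1})\to q(b_i)$. We claim that if $q(b_i)$ has distance $j\le m-1$ to $q(c)$, then some member of $E_j$ completes $b_i$.

For $j=0$, the context $1$ completes $b_i$ by (2). For $j>0$, let $q(b_{h-1})\to q(b_h)$ be the first edge of a shortest path. By induction, some $e\in E_{j-1}$ completes $b_h=b_{h-1}g_h$. Then $g_he$ completes $b_{h-1}$. It also completes $b_i$, because $q(b_i)=q(b_{h-1})$. Hence $E_j$ contains a context completing $b_i$.

The distance from $q(1)$ to $q(c)$ is at most $n-1\le m-1$, which proves (b). □

## 4. The Exact Learning Algorithm

We describe a procedure $\mathrm{LEARN}(m)$, where $m$ is a guess for $n$. The learner runs it for $m=1,2,4,\dots$ until it returns a grammar.

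### 4.1 The Algorithm

The procedure keeps a finite set $W$ of test words with $\lambda\in W$. The *row* of a context $c$ is
$$\mathrm{row}(c)=(L_t/c)\cap W,$$
and it is computed by membership queries.

The procedure also keeps a finite set $R$ of contexts with $1\in R$. Each $r\in R$ has a left tree $T(r,\mathrm{left})$ and a right tree $T(r,\mathrm{right})$. A tree is *full* if it has $m^2$ elements. The following invariant is maintained.

**Condition 7** For every $r\in R$ and side $s$, the contexts $rx$ with $x\in T(r,s)$ have pairwise different rows. None of them has the row of a member of $R$. □

**Growing a tree.** Suppose that $T(r,s)$ is not full. Let $x\in T(r,s)\cup\{1\}$, and let $g$ be a move of side $s$. We call $xg$ *insertable* if $\mathrm{row}(rxg)$ differs from the rows of all contexts in
$$C(r,s)=R\cup\{ry\mid y\in T(r,s)\}.$$

**Constructing a hypothesis.** Suppose that nothing is insertable, and that every $r\in R$ has a side $s(r)$ whose tree is not full. We define a DLA $H$ as follows.

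- The states are the pairs $h=\langle r,x\rangle$ with $r\in R$ and $x\in T(r,s(r))\cup\{1\}$. This state has side $s(r)$, and we put $\gamma(h)=rx$.
- The initial state is $\langle1,1\rangle$. A state $h$ is final iff $\lambda\in\mathrm{row}(\gamma(h))$.
- For a move $g$ of side $s(r)$, some member of $C(r,s(r))$ has the row of $rxg$. Choose one. The successor of $\langle r,x\rangle$ under $g$ is $\langle r',1\rangle$ if this member is $r'\in R$, and $\langle r,y\rangle$ if it is $ry$ with $y\in T(r,s(r))$.

Since $\lambda\notin L_t$, the DLA $H$ rejects $\lambda$. Lemma 1(b) turns it into an MSLG $G_H$.

**Processing a counterexample.** Let $w$ be a counterexample to $G_H$. Let $h_0,\dots,h_k$ be the run of $H$ on $w$, with moves $g_1,\dots,g_k$. Let $w_i$ be the input remaining after $i$ steps, so that $w_{i-1}=g_i[w_i]$.

Ask a membership query for each $\gamma(h_i)[w_i]$. The answer for $i=0$ tells whether $w\in L_t$, and the answer for $i=k$ tells whether $H$ accepts $w$. These differ, so the answers for some $i-1$ and $i$ differ. That is,
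$$w_i\in\bigl(L_t/\gamma(h_{i-1})g_i\bigr)\ \Delta\ \bigl(L_t/\gamma(h_i)\bigr). \tag{3}$$
The learner adds this $w_i$ to $W$.

The whole procedure is shown in **Fig. 1**.

```
LEARN(m)
begin
  W := {λ};  R := {1};  phase := 1;  all trees are empty;
  repeat forever
    while some non-full tree has an insertable element do
      insert that element into the tree;
    if both trees of some r ∈ R are full then
      Z := T(r,left) ∪ T(r,right);
      V := { z[w] | z ∈ Z, w ∈ W };
      call SHORTEN(r,V,m);
      if the call fails then
        delete r from R, together with its trees;
      else
        let c be the returned context;
        if phase = m then return failure;
        R := R ∪ { cz | z ∈ Z };
        make all trees empty;  phase := phase + 1;
      fi
    else
      construct H and ask an equivalence query on G_H;
      if the answer is yes then return G_H;
      add a word w_i satisfying (3) to W;
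    fi
end.
```

**Fig. 1** The proper learning procedure.

### 4.2 Termination and Time Complexity

Condition 7 is preserved by inserting an insertable element, by enlarging $W$ and by deleting a member of $R$. When $R$ is enlarged, all trees are emptied. So the condition always holds. The context $1$ is never deleted, by Lemma 6(b).

**Lemma 8** If $m\ge n$, then $\mathrm{LEARN}(m)$ does not return failure.

**Proof:** Let
$$\Phi=\{q(r)\mid r\in R,\ r\text{ is aligned}\}.$$
Initially $\Phi=\{q_0\}$. By Lemma 6(b), an aligned context is never deleted, so $\Phi$ never shrinks.

Suppose that $\mathrm{SHORTEN}(r,V,m)$ returns $c$. The choice of $V$ gives
$$\mathrm{row}(cz)=\mathrm{row}(rz)\qquad(z\in Z).$$
By Condition 7, each of the two trees therefore gives $m^2$ different residuals $L_t/cz$. Since $m^2>n|c|$, Lemma 4 shows that some $cz$ is aligned. Its row differs from the rows of all current members of $R$, again by Condition 7. Hence $q(cz)\notin\Phi$ by (2).

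Thus each successful call exhibits a state outside $\Phi$, and enlarging $R$ puts that state into $\Phi$. There are at most $n-1$ successful calls, whereas failure is returned only at the $m$-th. □

**Lemma 9** For every $m$, the outer loop of $\mathrm{LEARN}(m)$ is executed $O(m^6)$ times, and every hypothesis $H$ has at most $2m^5$ states. The time used up to any moment is polynomial in $m$, $|\Sigma|$ and the length of the longest counterexample so far.

**Proof:** There are at most $m$ phases, and each change of phase adds at most $2m^2$ contexts to $R$. So $|R|\le2m^3$. Each $r\in R$ contributes at most $m^2$ states to $H$.

Fix a phase, and let $R_0$ be the value of $R$ at its beginning. During the phase we have $R\subseteq R_0$. There are at most $2m^3$ deletions and at most $2m^2|R_0|\le4m^5$ insertions.

Consider a counterexample received in this phase. In (3), write $h_{i-1}=\langle r,x\rangle$ and $d=rxg_i$. The context $\gamma(h_i)$ belongs to $C(r,s(r))$. It has the same row as $d$ before $w_i$ is added, and a different row afterwards. There are two cases.

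1. The new row of $d$ differs from those of all members of $C(r,s(r))$. Then $xg_i$ is insertable, so the next iteration makes an insertion.
2. The new row of $d$ equals that of some $d'\in C(r,s(r))$. Then $d'$ and $\gamma(h_i)$ are different contexts whose old rows were equal. By Condition 7, both belong to $R$. Their new rows differ, so the number of different rows on $R_0$ has increased.

The second case occurs at most $2m^3$ times. Hence a phase has $O(m^5)$ iterations.

It follows that $|W|=O(m^6)$. Every nonempty word of $W$ is a factor of a counterexample. Tree elements have length at most $m^2$, and members of $R$ have length less than $m+m^2$. With Lemma 6(c), this shows that each iteration takes polynomial time. □

Now we obtain the main theorem.

**Theorem 10** The class of MSLLs is exactly learnable by a deterministic algorithm which is given only $\Sigma$, and which uses membership queries and equivalence queries on MSLGs. Let $n$ be the minimum number of states of a DLA for the target. Then

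- the number of equivalence queries is $O(n^6)$,
- every hypothesis has $O(n^5)$ nonterminals and $O(n^5|\Sigma|)$ rules, and
- the time used up to any moment is polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample so far.

Here $n\le2p+2$ whenever the target has an MSLG with $p$ rules.

**Proof:** Each call of $\mathrm{LEARN}$ terminates by Lemma 9, and it returns a grammar only after the answer "yes". By Lemma 8, this happens at the latest for the first power of two $m\ge n$, and this $m$ is less than $2n$. Sum the bounds of Lemma 9 over $m=1,2,4,\dots$ and apply Lemma 1. □

Theorem 2 gives the same conclusion for a more liberal representation of the target.

**Corollary 11** The language of a c-deterministic linear grammar is exactly learnable with MSLG hypotheses, which are themselves c-deterministic. The time is polynomial in the size of the target grammar, $|\Sigma|$ and the length of the longest counterexample. □

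### 4.3 Deterministic Two-tape Automata

A *deterministic two-tape automaton* reads two words from left to right, each followed by an endmarker. Each non-halting state reads one symbol from the tape assigned to it. The automaton never reads beyond an endmarker, and it halts with acceptance or rejection when both endmarkers have been read. Partial transitions or early halting can be removed at the cost of a constant factor in the number of states. Queries and counterexamples now concern pairs of words.

**Theorem 12** A relation accepted by a deterministic two-tape automaton with $n$ states is exactly learnable from membership queries and $O(n^6)$ equivalence queries. All hypotheses are deterministic two-tape automata with $O(n^5)$ states. The time is polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample.

**Proof:** Let $\rho$ be the target, let $\alpha,\beta$ be new letters, and let $y^R$ denote the reversal of $y$. Put
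$$L_\rho=\{x\alpha^k\beta^ky^R\mid(x,y)\in\rho,\ k\ge1\}.$$
This language has a DLA with $n+O(1)$ states. The DLA simulates the two tapes on its two sides, treating the first $\alpha$ on the left and the first $\beta$ on the right as endmarkers. If the simulation accepts, it checks that the rest is in $\{\alpha^j\beta^j\mid j\ge0\}$. It rejects in all other cases.

We run the learner of Theorem 10 on $L_\rho$. A membership query needs at most one query on $\rho$.

Given a hypothesis DLA $H$ with $s$ states, define a two-tape automaton $H'$. On $(x,y)$, it simulates $H$, supplying $x\alpha\alpha\cdots$ to the left moves and $y\beta\beta\cdots$ to the right moves. The simulation stops as soon as both $\alpha$ and $\beta$ have been supplied. If this happens in state $h$, then $H'$ accepts iff $L_H(h)\ne\emptyset$. If it never happens, $H'$ rejects.

The automaton $H'$ needs $O(s)$ states, recording a state of $H$ and the endmarkers read. Consecutive moves on an exhausted tape are precomputed. They either reach a state of the other side within $s$ steps or loop forever. In the latter case, $H'$ finishes the other tape and rejects.

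We ask an equivalence query on $H'$ and stop if it is correct. A counterexample $(x,y)$ is translated as follows.

1. The simulation stops in state $h$ after reading $(x\alpha^i,\beta^jy^R)$, and $L_H(h)\ne\emptyset$. Then $(x,y)\notin\rho$. For a shortest $w\in L_H(h)$, the word $x\alpha^iw\beta^jy^R$ is accepted by $H$ and is not in $L_\rho$.
2. It stops in the same way, but $L_H(h)=\emptyset$. Then $(x,y)\in\rho$. For $k=\max(i,j)$, the word $x\alpha^k\beta^ky^R$ is in $L_\rho$ and is rejected by $H$.
3. It never stops, so $(x,y)\in\rho$. By symmetry, suppose that it loops on $\alpha$. Then $H$ reaches the same state after $(x\alpha^i,v)$ and $(x\alpha^{i+j},v)$, for some $i,j\ge1$ and a suffix $v$ of $y^R$. So $H$ gives the same answer on $x\alpha^i\beta^iy^R\in L_\rho$ and $x\alpha^{i+j}\beta^iy^R\notin L_\rho$.

In each case we compute a counterexample to $H$ of length $O(s(|x|+|y|+1))$. Since $s=O(n^5)$, all the bounds follow from Theorem 10. □

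## 5. Constructing a PAC Hypothesis

We return to the setting of [9], and then ask how small a hypothesis can be.

### 5.1 Learning without Additional Information

**Theorem 13** There is an algorithm which is given only $\Sigma$, $\varepsilon$ and $\delta$, uses membership queries and random examples, and outputs an MSLG satisfying (1) for every target MSLL and every distribution. With $n$ as in Theorem 10, on every execution

- it draws $O(n^6\varepsilon^{-1}\log(2n/\delta))$ examples,
- its output has $O(n^5)$ nonterminals, and
- it terminates in time polynomial in $n$, $|\Sigma|$, $1/\varepsilon$, $\log(1/\delta)$ and the length of the longest example drawn.

**Proof:** We apply the conversion of Angluin [1] to Theorem 10. Replace the $i$-th equivalence query by
$$n_i=\left\lceil\frac1\varepsilon\ln\frac{i(i+1)}\delta\right\rceil$$
fresh examples. If the hypothesis misclassifies one of them, use it as a counterexample. Otherwise output the hypothesis.

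Conditioned on the past, a hypothesis with error greater than $\varepsilon$ passes the $i$-th test with probability at most
$$(1-\varepsilon)^{n_i}\le\frac{\delta}{i(i+1)}.$$
These bounds sum to $\delta$, which proves (1). Every counterexample supplied is correct, so the bounds of Theorem 10 hold on every execution. □

The same conversion applies to Corollary 11 and Theorem 12.

### 5.2 The Size of a Hypothesis

We use the following result of Sachdeva and Saket [6, Theorem 1.4]. For every $k\ge4$ and $\eta>0$, minimum vertex cover in $k$-uniform $k$-partite hypergraphs, with the partition given, is NP-hard to approximate within $k/2-1+1/(2k)-\eta$.

Fix $k\ge4$. Take such a hypergraph, with parts $V_1,\dots,V_k$ and minimum cover size $\kappa\ge1$. Write an edge as $e=(e_1,\dots,e_k)$ with $e_i\in V_i$. Give all vertices and edges different names $\bar v,\bar e\in\{a,b\}^h$. Here $h$ is logarithmic in the size of the hypergraph and exceeds a sufficiently large constant depending on $k$.

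Put $\nu=kh$. Over the alphabet $\{\mathtt0,\mathtt1,a,b,\#\}$, define
$$
\begin{aligned}
I&=\{zz\mid z\in\{\mathtt0,\mathtt1\}^\nu\},\\
J(v)&=\{\mathtt0,\mathtt1\}^{ih}\,\#\bar v\#\,\{\mathtt0,\mathtt1\}^{\nu-(i-1)h}\qquad(v\in V_i),\\
L&=\bigcup_e\ \bar e\,\bigl(I\cup J(e_1)\cup\dots\cup J(e_k)\bigr)\,\bar e.
\end{aligned}
$$
The longest words of $L$ have length $\Lambda=2h+2\nu$. As $k$ is fixed, there are only polynomially many words of length at most $2\Lambda$.

**Lemma 14** (a) The language $L$ has a DLA with at most $12\kappa2^\nu$ states.

(b) From a DLA $H$ with $s$ states which agrees with $L$ on all words of length at most $2\Lambda$, a vertex cover of size at most $2s/2^\nu$ can be computed in polynomial time.

**Proof:** (a) Fix a minimum cover, and choose for each edge $e$ a vertex $e_i$ in it. Read a word in three stages.

1. Read the left copy of $\bar e$ from the left and the right copy from the right.
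2. Read $(i-1)h+1$ letters from the left and $\nu-ih+1$ letters from the right.
3. Read everything else from the left.

The residuals met in this way, together with $\emptyset$, form a closed family. We count them.

The first stage gives $O(h2^h)$ residuals. Each $J(v)$ is a product of sets of letters, so its residual is either empty or determined by the numbers of letters read on the two sides. Hence the later stages give at most $2^{h+k}(\Lambda+1)^2$ nonempty residuals in which the residual of $I$ is empty. For large $h$, these two groups and $\emptyset$ total at most $2^\nu$.

In all remaining cases, only bits have been read after the names. The second stage has $\nu-h+2$ steps, so it gives at most $2^h\cdot2^{\nu-h+3}=8\cdot2^\nu$ such residuals.

After the second stage, the residual of $J(e_{i'})$ is empty for every $i'\ne i$. Indeed, too many bits have been read on the left if $i'<i$, and on the right if $i'>i$. The residual is then determined by $e_i$, the number $j$ of bits read, and the residual of $I$.

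Given $e_i$ and $j$, the nonempty residual of $I$ has at most $2^j$ values. If $j\ge\nu$, the bits read determine $z$, so this residual is a single word of length $2\nu-j$. Each vertex of the cover therefore contributes at most
$$\sum_{j=0}^{2\nu}2^{\min(j,\,2\nu-j)}\le3\cdot2^\nu$$
residuals. The total is at most $(9+3\kappa)2^\nu\le12\kappa2^\nu$.

(b) For an edge $e$ and $z\in\{\mathtt0,\mathtt1\}^\nu$, run $H$ on $\bar ezz\bar e$ until exactly $\nu$ bits have been read. Let $c_{e,z}$ be the context read, let $j$ be the number of bits read from the left, and put $K_{e,z}=L/c_{e,z}$.

At least one copy of $\bar e$ has been read completely, so only the edge $e$ contributes to $K_{e,z}$. The factor $\#\bar e_i\#$ occurs in a word of $K_{e,z}$ iff $(i-1)h\le j\le ih$. Call these vertices $e_i$ *visible* in $K_{e,z}$. There are one or two of them.

The language $K_{e,z}$ determines $j$, because a word containing $\#\bar e_i\#$ has $ih-j$ bits before its first $\#$. It also has exactly one word without $\#$, whose bits are $z_{j+1}\cdots z_\nu z_1\cdots z_j$. Hence it determines $z$.

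For fixed $z$, the vertices visible in the languages $K_{e,z}$ form a cover $U_z$, and at least $|U_z|/2$ of these languages are different. Two different languages $K_{e,z}$ and $K_{e',z'}$ are separated by a word of length at most $\Lambda$. Their contexts also have length at most $\Lambda$, so they lead to different states of $H$. Therefore
$$\sum_z|U_z|\le2s.$$
We compute all $U_z$ from the runs of $H$ and output a smallest one. □

**Theorem 15** Let $C\ge1$ be a constant. Unless RP = NP, no polynomial time learner, in the setting of Theorem 10 or Theorem 13, can guarantee an output MSLG with at most $C$ times the minimum number of rules. This holds even for finite targets over five letters.

**Proof:** Choose $k$ with $k/2-1>484C$, and run the supposed learner on $L$. We can list $L$ in polynomial time, so membership queries can be answered.

To answer an equivalence query on $G$, first test every word of $L$. Then construct a linear grammar for $L(G)\setminus L$ by the product with a finite automaton, and find a shortest word of it if there is one. In a linear grammar such a word has polynomial length.

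In the PAC setting, use an efficiently samplable distribution which gives each word of length at most $2\Lambda$ an inverse polynomial probability. Take $\varepsilon$ to be half the least of these probabilities, and $\delta=1/3$.

In either setting, with probability at least $2/3$, we obtain an MSLG which agrees with $L$ up to length $2\Lambda$. By Lemmas 14(a) and 1(b), it has at most $120C\kappa2^\nu$ rules. Lemma 1(a) gives a DLA with at most $242C\kappa2^\nu$ states, and Lemma 14(b) gives a cover of size at most $484C\kappa$. A proposed cover can be checked directly, so the cited hardness result implies RP = NP. □

## 6. Conclusions

We have shown that MSLLs are properly learnable in polynomial time in both of the following settings.

- Exact learning from membership queries and equivalence queries.
- Distribution-free PAC learning in the sense of Valiant [8], with membership queries.

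The learner needs no representative samples, no bound on the size of the target and no assumption on the probabilities of rules. The number of equivalence queries, the number of random examples and the size of the hypothesis do not depend on the lengths of the words received. The same holds for c-deterministic linear grammars and deterministic two-tape automata.

Two questions remain. Theorem 15 excludes hypotheses of linear size, while Theorem 10 gives $O(n^5)$ nonterminals, and we do not know the best exponent. Also, Lemma 4 uses the fact that there are exactly two sides, and our proof does not extend to three or more tapes.
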